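# Worst-Case Learning Time of Fuzzy ART with Variable Vigilance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lavoie, Crespo, and Savaria showed that fuzzy ART with fast learning self-stabilizes under variable vigilance if learning raises the choice function of the selected category. For $K$ complement coded inputs, their proof allows $2^K(2^K-1)/2$ weight changes. It is shown here that at most $K2^{K-1}$ changes occur, and that this number is attained when vigilance may change at every presentation. Much smaller bounds hold for their tunable choice function when the number $L$ of vigilance levels and the dimension $M$ are moderate. If the desired category size equals the largest size allowed by vigilance, at most $K^2L$ changes occur. Otherwise there are at most $L\,\mathrm{poly}(K,M)\,B^K$ changes, for an explicit base $B<2$ that depends on the network parameters. This base is optimal for worst-case presentation orders, already with two levels and $M=O(K)$. The optimal base is also found when vigilance is constant within each learning trial, provided that there are two levels or that the desired size is at least half the allowed size.

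**Index Terms**—Adaptive resonance theory (ART), category proliferation, choice function, learning time, multiple categorization, stability, vigilance.

## I. INTRODUCTION

The subject of this paper is the amount of learning that an unsupervised network may need before it settles on several categorizations of the same data. In fuzzy ART [1], the generality of the categories is governed by a parameter called vigilance. Lavoie, Crespo, and Savaria [2] introduced a tunable choice function that lets one network hold general and specific categories together. Both kinds are learned by varying the vigilance without resetting the weights.

A simple scenario shows why such learning can be long. A specific category is committed at high vigilance. At low vigilance it absorbs further inputs and grows. When high vigilance returns, the category is too large to be accepted, and a replacement is committed. The replacement may then be enlarged in its turn. The question is how often this can happen.

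For fixed vigilance, short learning times are known in several parameter ranges. One trial suffices in the conservative limit [1]. Further bounds on the number of trials were obtained by Huang *et al.* [3], and by Georgiopoulos *et al.* for a very large choice parameter [4] and for a class of binary ART1 networks [5]. Later models are surveyed in [6]. The bounds just cited do not cover variable vigilance.

The closest result is the main theorem of [2]. If learning always raises the choice function of the selected category, then fast learning on $K$ inputs stabilizes, whatever vigilance levels are used. The proof gives at most $2^K(2^K-1)/2$ weight changes, a bound that its authors describe as loose. We know of no later improvement, and of no lower bound in this setting.

In this paper, that bound is replaced by sharp ones. Under the same hypothesis, the number of weight changes is at most $K2^{K-1}$. This is exact if vigilance may change at every presentation, and of the right order if it may change only between trials.

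The main results concern the tunable choice function with $L$ vigilance levels. Its behavior depends on the ratio $\kappa$ of the desired category size to the largest allowed size. For $\kappa=1$, at most $K^2L$ changes occur. For every admissible $\kappa<1$, two alternating levels can keep the network learning for exponentially many trials, given suitable inputs and presentation orders. The exact exponential rate is determined for bounded $L$ and polynomially bounded dimension. One case is left with unequal upper and lower rates: $\kappa<1/2$, with three or more levels, and vigilance constant within trials.

The algorithm is reviewed in the next section. Section III describes how the categories already learned restrain the growth of the others. The stability theorems are stated in Section IV, and numerical values are given in Section V. The longer proofs are in the appendices.

## II. FUZZY ART

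Complement coding, fast learning, and an unlimited supply of uncommitted categories are assumed throughout. We use the geometric form of the algorithm [1], [2].

An input is a point $\mathbf a\in[0,1]^M$. The weight vector of a committed category represents a hyperrectangle, or *box*, $R$. Its *size* $|R|$ is the sum of its side lengths. The *hull* of a set of inputs is the smallest box containing them, and $R\oplus\mathbf a$ is the smallest box containing $R$ and $\mathbf a$. Write
$$s=|R\oplus\mathbf a|,\qquad d=s-|R|$$
for the postresonance size and the distance from $R$ to $\mathbf a$. If $d=0$, the category is a *subset choice* for $\mathbf a$. For an uncommitted category, $s=0$ and $d=M$.

A presentation of $\mathbf a$ at vigilance $\rho\in[0,1]$ has three steps.

*Step 1) Category Choice:* Each category receives a value $T$ that depends only on its weight vector, on $\mathbf a$, and on $\rho$.

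*Step 2) Vigilance Test:* A category passes if
$$s\le\theta\equiv M(1-\rho).\tag{1}$$
We call $\theta$ the *size limit*. Among the categories that pass, one with the largest $T$ is selected. Ties may be broken in any way.

*Step 3) Resonance:* The selected box becomes $R\oplus\mathbf a$. If the category was uncommitted, it is committed with the box $\{\mathbf a\}$.

The original choice function [1] is
$$T=\frac{M-s}{\alpha+M-s+d},\tag{2}$$
and the tunable choice function [2, eq. (17)] is
$$T=(M-d)^2-c\,(s-S)^2,\tag{3}$$
where
$$S=\kappa\theta,\qquad c=\frac{\alpha M}{M-S+\alpha S}.\tag{4}$$
Here $S$ is the desired size. As in [2], the parameters always satisfy $\alpha>0$ and $0.3611<\kappa\le1$. Note that $cS\le M$. For an uncommitted category, (3) gives $T_u=-cS^2$.

A *run* is a finite sequence of presentations that starts with no committed category. A presentation that changes a weight vector is an *update*; commitments are included. We write $K$ for the number of distinct inputs, $L$ for the number of distinct vigilance levels, $N$ for the number of categories committed, and $W$ for the number of updates.

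A *trial* presents every input once, in any order, at one vigilance level. A *run of trials* is a succession of trials. A trial without updates does not rule out later learning at another level. Learning time is therefore measured by the number of *active* trials, that is, trials containing an update. Both this number and $N$ are at most $W$. Our upper bounds do not depend on the length of the run, so they also apply to infinite sequences of presentations.

## III. CATEGORY GROWTH

### A. Commitment

Call a choice function *reinforcing* if every update strictly increases the value of the selected category for the current input and vigilance. This is the hypothesis of [2, Theorem 1]. The function (3) is reinforcing, because an update raises its value by $M^2-(M-d)^2$. The next lemma is [2, Lemma F.2].

**Lemma 1 (Distinct Categories):** With a reinforcing choice function, no two committed categories ever have the same box.

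*Proof:* Suppose an update produced the box of another category. That category would have passed the vigilance test with a strictly larger value than the one selected. ∎

The following variant of [2, Lemma B.1] also covers nearby categories that are not subset choices.

**Lemma 2 (No Needless Commitment):** Assume (3). If a committed category with $d\le M/10$ passes the vigilance test, then no new category is committed.

*Proof:* We have $T-T_u=(M-d)^2-cs(s-2S)$, and the first term is at least $0.81M^2$. If $s\le2S$, the difference is positive. Otherwise $\kappa<1/2$, and
$$cs(s-2S)\le cS\theta\,\frac{1-2\kappa}{\kappa}\le M^2\,\frac{1-2\kappa}{\kappa}<0.77M^2.\qquad∎$$

### B. Approach to a Subset Choice

Suppose an input already lies in an acceptable box. It may still enlarge a smaller box, but it can close only a fraction of the gap between the two sizes.

**Lemma 3 (Gradual Approach):** Assume (3). Suppose $\mathbf a$ enlarges a committed category from size $x$ to size $s=x+d$, while some subset choice for $\mathbf a$ has size $r$ with $x<r\le\theta$. Then $r>s$, $r>S$, and
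$$d\Bigl(1-\frac d{2M}\Bigr)\le\frac{c\,(r-S)}{M}\,(r-s).\tag{5}$$

*Proof:* The subset choice passes the vigilance test, so its value is at most that of the selected category. This reads
$$0<d(2M-d)\le c\,(r-s)(r+s-2S).\tag{6}$$
Suppose $s\ge r$. Then (6) forces $s>r$ and $2S>r+s\ge d$. Since $s-r<d$, the right side of (6) is less than
$$cd(2S-d)=cS\,d\Bigl(2-\frac dS\Bigr)\le Md\Bigl(2-\frac dM\Bigr),$$
which contradicts (6). Hence $s<r$. Now (6) gives $0<r+s-2S<2(r-S)$, and (5) follows. ∎

## IV. STABLE MULTIPLE CATEGORIZATION

### A. Arbitrarily Many Vigilance Levels

We first settle the worst case under the hypothesis of [2].

**Theorem 1 (Exact General Bound):** With any reinforcing choice function, every run satisfies $W\le K2^{K-1}$. Moreover:

1. For (3), with any $\alpha$ and $\kappa$, and for every $K\ge2$, some run has $W=K2^{K-1}$ and $N=2^K-1$.
2. For (3), with any $\alpha$ and $\kappa=1$, and for every $K\ge4$, some run of trials has $W\ge(K-3)2^{K-4}$ and $2^{K-3}$ active trials.

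A proof is given in Appendix A. Both examples use exponentially many vigilance levels. We now take the number of levels into account, and write $\theta_1<\dots<\theta_L$ for the size limits used.

### B. Tuning to the Size Limit

**Lemma 4:** Assume (3). At most $K$ categories have final size at most $\theta_1$.

*Proof:* Such a category remains a subset choice for the input that committed it, and passes the test for that input at every level. By Lemma 2, that input never commits another category. ∎

**Theorem 2 (Polynomial Stabilization):** Assume (3) with $\kappa=1$. In any dimension, every run satisfies $N\le KL$ and $W\le K^2L$.

*Proof:* Fix $\ell\ge2$. Label each category whose final size is in $(\theta_{\ell-1},\theta_\ell]$ by the input that took its size above $\theta_{\ell-1}$.

Suppose two of these categories have the same label, and consider the later of the two crossings. It occurs at a size limit $\theta\ge\theta_\ell$. The other category is then a subset choice of size $r$, with $x\le\theta_{\ell-1}<r\le\theta$. Lemma 3 gives $r>S=\theta$, a contradiction.

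Each of these $L-1$ intervals thus accounts for at most $K$ categories, and Lemma 4 accounts for the rest. Finally, an input can update a given category only once. ∎

### C. Tuning Below the Size Limit

When $\kappa<1$, an input may prefer a smaller category to an oversized subset choice. The strength of this preference is measured by
$$\lambda(\rho)=\frac{c\,(\theta-S)}M=\frac{\alpha(1-\kappa)(1-\rho)}{1-\kappa(1-\alpha)(1-\rho)}.\tag{7}$$
For runs of trials we also need
$$\lambda^*(\rho)=\frac{c\,\min(\theta-S,\,S)}M.\tag{8}$$
Thus $\lambda^*=\lambda$ if $\kappa\ge1/2$, and $\lambda^*=\lambda\kappa/(1-\kappa)$ otherwise. Both quantities are independent of $M$ and nonincreasing in $\rho$. Since $cS\le M$, we have $\lambda\le(1-\kappa)/\kappa<2$ and $\lambda^*\le1$.

Let $H(\gamma)=-\gamma\log_2\gamma-(1-\gamma)\log_2(1-\gamma)$, and define
$$B(\lambda)=\max_{0\le\gamma\le1}\min\bigl\{2^{H(\gamma)},\,(1+\lambda)^\gamma\bigr\}.\tag{9}$$
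The function $B$ is continuous and nondecreasing. It satisfies $B(\lambda)\le1+\lambda$, and $1<B(\lambda)<2$ for $0<\lambda<3$.

The two terms in (9) reflect two limits on the categories built with $k=\gamma K$ updates. There are only $\binom Kk$ sets of inputs from which to build them. In addition, Lemma 3 leaves room for only $(1+\lambda)^k$ of them per level, up to a polynomial factor.

**Theorem 3 (Upper Rate):** Assume (3). Every run with $L$ vigilance levels, all at least $\rho$, satisfies
$$W\le96\,L\,K^5M\log_2(8KM)\;B(\lambda(\rho))^K.\tag{10}$$
For a run of trials with $L=2$, the same bound holds with $\lambda^*(\rho)$ in place of $\lambda(\rho)$.

The proof is given in Appendices B and C. The next theorem, proved in Appendix D, shows that neither base can be lowered.

**Theorem 4 (Matching Lower Rate):** Assume (3), and fix $\alpha$, $\kappa<1$, and $\rho<1$. Let $1<b<B(\lambda(\rho))$. For every sufficiently large $K$ there is a run on at most $K$ inputs, in dimension $M=O(K)$, that commits at least $b^K$ categories. It uses only the level $\rho$ and one higher level.

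If $b<B(\lambda^*(\rho))$, the run can be taken to consist of at least $b^K$ trials, all active, held alternately at the two levels.

**Corollary 1 (Exact Rate):** Assume (3), and fix $\alpha$, $\kappa<1$, $\rho<1$, and $L\ge2$. Let $W(K)$ be the largest number of updates in a run with at most $K$ inputs, dimension at most $K^2$, and at most $L$ levels, all at least $\rho$. Then
$$\lim_{K\to\infty}W(K)^{1/K}=B(\lambda(\rho)).$$
If only runs of trials are allowed, and either $\kappa\ge1/2$ or $L=2$, the limit is $B(\lambda^*(\rho))$. In each case the largest number of categories has the same rate. For these runs of trials, so does the largest number of active trials.

*Proof:* Combine Theorems 3 and 4. Runs with a single level are covered by Lemma 4. ∎

Theorem 1 shows that the dependence on $L$ cannot be removed from (10). Some dependence on $M$ is also necessary, as proved in Appendix E.

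**Lemma 5 (High Dimension):** Assume (3) with $\kappa<1$, and let $K\ge4$. In a sufficiently high dimension, some run with two levels commits $\binom{K-2}{\lfloor K/2\rfloor-1}$ categories.

### D. The Original Choice Function

The counting argument behind Theorem 3 uses only Lemma 1 and an inequality like (5). It therefore applies to the unmodified network as well, as shown in Appendix C.

**Corollary 2:** Assume (2). Every run with $L$ levels, all at least $\rho>0$, satisfies (10) with $\alpha/(M\rho)$ in place of $\lambda(\rho)$.

## V. NUMERICAL VALUES

For $0<\lambda<3$, the maximum in (9) is attained at the root $\gamma\in(1/2,1)$ of $H(\gamma)=\gamma\log_2(1+\lambda)$. Some rounded values follow.

| $\lambda$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| $\gamma$ | 0.98 | 0.95 | 0.88 | 0.77 |
| $B(\lambda)$ | 1.10 | 1.23 | 1.43 | 1.71 |

For example, take $\alpha=1$, $\kappa=1/2$, and a lowest vigilance of $1/2$. Then $\lambda=\lambda^*=1/4$. In the setting of Corollary 1, the worst-case number of active trials has exponential base about $1.23$, whereas the bound of [2] has base $4$. If $\kappa$ is raised to $1$, two levels allow at most $2K^2$ updates.

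Since $B(\lambda)\le1+\lambda$, the bound (10) is polynomial in $K$, $L$, and $M$ whenever $\lambda=O((\log K)/K)$. For fixed $\kappa<1$, it suffices to choose $\alpha=O((\log K)/K)$.

## VI. CONCLUSION

The stability theorem for multiple categorization has been given a sharp quantitative form. With fast learning and a reinforcing choice function, the worst case over all runs is exactly $K2^{K-1}$ updates. With the tunable choice function and a bounded number $L\ge2$ of levels, the worst case is polynomial in $K$ precisely when $\kappa=1$. For $\kappa<1$, its exponential rate in polynomially bounded dimension is given by (9).

Two questions remain. For runs of trials with $\kappa<1/2$ and $L\ge3$, the base has only been placed between $B(\lambda^*)$ and $B(\lambda)$. Also, the lower bounds change the presentation order from trial to trial, as the theorem of [2] permits, and they say nothing about a fixed order.

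## APPENDIX A

We prove Theorem 1. The upper bound refines the subset count of [2, Lemma F.1].

Let $N_k$ be the number of categories updated exactly $k$ times. The $k$ updates of such a category are made by $k$ different inputs, and its final box is their hull. By Lemma 1,
$$N_k\le\binom Kk.\tag{11}$$
Hence $W=\sum_kkN_k\le K2^{K-1}$.

*Part 1.* Let $M=K$ and $\mathbf a_i=\varepsilon2^i\mathbf e_i$, where the $\mathbf e_i$ are the unit vectors and $\varepsilon=2^{-K}/100$. For an index set $A$ with at least two elements, the hull of the corresponding inputs has size $\theta_A=\varepsilon\sum_{i\in A}2^i$. These sizes are distinct, and all are below $M/10$.

Take the sets in decreasing order of $\theta_A$, and present the inputs of $A$ at size limit $\theta_A$. All earlier categories fail the test. The first input therefore commits a category, and by Lemma 2 each of the others enlarges it. At the end, present all inputs at size limit $0$, which commits $K$ further categories. Every nonempty set $A$ has now contributed one category and $|A|$ updates.

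*Part 2.* Let $n=K-3$ and $M=n+10$, and let $\varepsilon>0$ be small. The inputs are
$$\mathbf p=\mathbf 0,\quad\mathbf p'=\mathbf e_1,\quad\mathbf z=\tfrac12\mathbf e_1+\tfrac34\mathbf e_2,\quad\mathbf a_i=\tfrac12\mathbf e_1+\varepsilon2^i\mathbf e_{i+2}\quad(1\le i\le n).$$
Every enlargement below has $d\le1$, so Lemma 2 applies.

Hold a first trial at size limit $1$, in the order $\mathbf a_1,\dots,\mathbf a_n,\mathbf z,\mathbf p,\mathbf p'$. The first $n+1$ inputs form a box $Q$ of size $3/4+O(\varepsilon)$. Adding $\mathbf p$ or $\mathbf p'$ to $Q$ would give size at least $5/4$, so these two inputs form a separate box $P$ of size $1$.

Next take the nonempty sets $A\subseteq\{1,\dots,n\}$ in decreasing order of $\theta_A=1+\varepsilon\sum_{i\in A}2^i$. For each, hold a trial at size limit $\theta_A$. Present $\mathbf p$ and $\mathbf p'$, then the inputs of $A$, then the rest.

The boxes completed for earlier sets fail the test. After $\mathbf p$ and $\mathbf p'$, a category with box $P$ is thus present, rebuilt if necessary. For each input of $A$, this growing category passes the test, and its value tends to $M^2$ as $\varepsilon\to0$. The value of $Q$ tends to $M^2-c/16$, with $c>0$ evaluated at $\theta=1$. For small $\varepsilon$, all inputs of $A$ therefore enlarge the growing category. Its size is then $\theta_A$, so it fails for the remaining inputs, which select $Q$.

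All $2^n$ trials are active, and $W\ge\sum_A|A|=n2^{n-1}$. ∎

## APPENDIX B

In this appendix we count the categories whose final size lies in an interval $(\eta,\zeta]$, where $\eta\ge0$. The *height* of a box is its size minus $\eta$.

The first lemma is a form of a lemma of Goemans on geometrically decreasing sums, reported by Radzik [7]. A proof is included to make the constant explicit.

**Lemma B.1:** The positive heights of hulls of sets of inputs meet at most $D=8KM\log_2(8KM)$ of the intervals $[2^e,2^{e+1})$, $e\in\mathbb Z$.

*Proof:* Each height is a combination, with coefficients in $\{-1,0,1\}$, of $p=KM+1$ fixed numbers: the input coordinates and $\eta$. Among the exponents $e$ that occur, keep the larger parity class, and pick one height for each of its $h$ members.

Successive chosen heights differ by a factor greater than $2$, so their $2^h$ subset sums are distinct. Each sum has integer coefficients between $-h$ and $h$. Hence $2^h\le(2h+1)^p$.

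For $h\ge1$, put $v=h/p$. Using $v\le\frac43\,2^{v/2}$, we get $2^v\le3pv\le4p\,2^{v/2}$, so $v\le2\log_2(4p)$. The number of exponents is at most $2h\le4p\log_2(4p)\le D$. ∎

**Lemma B.2:** Let $\lambda\ge0$, and suppose a run has the following property. Whenever an input enlarges a committed category from size $x$ to size $s=x+d\in(\eta,\zeta]$, while it has a subset choice of size $r\in(x,\zeta]$, we have $r>s$ and
$$d\Bigl(1-\frac d{2M}\Bigr)\le\lambda(r-s).\tag{12}$$
Then at most $12KkD(1+\lambda)^k$ categories have exactly $k$ updates and final size in $(\eta,\zeta]$.

*Proof:* We give each such category a label, show that the labels are distinct, and count them. Put $\mu=2^{1/k}(1+\lambda)$ and $G=\lceil2\mu^k\rceil$.

Consider a category with final height $z\in[2^e,2^{e+1})$. Let $y$ be the least multiple of $2^e/G$ that is at least $z$. Then
$$0\le y-z<\frac y{2\mu^k}.\tag{13}$$
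Let $x_0\le0<x_1<\dots<x_n=z$ be the successive heights of the category, starting from its last nonpositive height. This starting height exists because commitment gives size $0$. Note that $n<k$. Put $d_i=x_i-x_{i-1}$, and call step $i$ *long* if
$$(y-x_{i-1})\Bigl(1-\frac{d_i}{2M}\Bigr)>\mu\,(y-x_i).\tag{14}$$

Since $\sum d_i\le M$, any product of distinct factors $1-d_i/(2M)$ is at least $1/2$. If none of the first $i$ steps is long, it follows that
$$y-x_i\ge\frac y{2\mu^i}.\tag{15}$$
By (13), some step is long. Let $i$ be the first long step, and let $\mathbf a$ be the input that makes it.

Let $m$ be the least nonnegative integer with $y\mu^{-m}\le y-x_{i-1}$. By (15) at $i-1$, and because $\mu^k\ge2$, we have $m\le k+i-1<2k$. The number $u=y(1-\mu^{-m})$ satisfies
$$x_{i-1}\le u<x_i.\tag{16}$$
The left inequality holds by the choice of $m$. If $m=0$, the right one says $0<x_i$. If $m>0$, minimality and (14) give $y\mu^{-m}>(y-x_{i-1})/\mu>y-x_i$.

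Give the category the label $(\mathbf a,y,m)$. Suppose two categories have the same label, and hence the same $u$. Consider the one whose first long step comes later, and write $x_{i-1},x_i$ for its heights at that step.

At that moment the other category already contains $\mathbf a$. Its current height $h$ exceeds $u$ by (16), and is at most its final height, which is at most $y$. Thus $x_{i-1}<h\le y$, and its size is at most $\zeta$. The hypothesis gives $h>x_i$ and
$$d_i\Bigl(1-\frac{d_i}{2M}\Bigr)\le\lambda(h-x_i)\le\lambda(y-x_i).$$
Since $y-x_{i-1}=(y-x_i)+d_i$, we obtain
$$(y-x_{i-1})\Bigl(1-\frac{d_i}{2M}\Bigr)\le(1+\lambda)(y-x_i),$$
contrary to (14). The labels are therefore distinct.

There are $K$ choices of $\mathbf a$ and at most $2k$ choices of $m$. By Lemma B.1, there are at most $D(G+1)\le6D(1+\lambda)^k$ choices of $y$. ∎

## APPENDIX C

We prove Theorem 3 and Corollary 2.

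*Arbitrary runs.* Put $\theta_0=0$ and $\lambda=\lambda(\rho)$. An update that ends in $(\theta_{\ell-1},\theta_\ell]$ occurs at a size limit $\theta\ge\theta_\ell$. Lemma 3 thus applies to any subset choice of size $r\in(x,\theta_\ell]$. At the level of that update,
$$c(r-S)/M\le c(\theta-S)/M\le\lambda,$$
so the hypothesis of Lemma B.2 holds on each of these $L$ intervals.

A category with $k\ge2$ updates has positive size, and $N_1\le K$. Hence $N_k\le12LKkD(1+\lambda)^k$ for all $k\ge1$. By (11), we also have $N_k\le\binom Kk\le2^{KH(k/K)}$. Taking $\gamma=k/K$ in (9) gives
$$N_k\le12LKkD\,B(\lambda)^K.$$
Multiplying by $k$ and using $\sum_{k\le K}k^2\le K^3$ proves (10).

*Runs of trials with two levels.* Only $\kappa<1/2$ needs proof. Let $S$ and $c$ refer to the limit $\theta_2$, and put $\zeta=\max(\theta_1,2S)<\theta_2$.

By Lemma 4, applied to the part of the run before the first trial at $\theta_1$, at most $K$ categories are committed in that part. At the end of the first trial at $\theta_1$, if there is one, every input has a subset choice of size at most $\theta_1$.

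No later update ends at a size $s>\zeta$. To see this, consider the first one that does. It occurs at limit $\theta_2$, and its input still has a subset choice of size $r\le\zeta$. Then $|r-S|\le\zeta-S<s-S$, so that subset choice has a strictly larger value, a contradiction.

Thus at most $K$ categories have final size above $\zeta$. By Lemma 4, at most $K$ have final size at most $\theta_1$. Any others have final size in $(\theta_1,2S]$. On this interval, Lemma 3 gives (12) with constant $cS/M\le\lambda^*(\rho)$. Therefore
$$N_k\le2K+12KkD(1+\lambda^*(\rho))^k\le24KkD(1+\lambda^*(\rho))^k,$$
and the proof ends as before.

*The original choice function.* Since $\rho>0$, a selected category has $s<M$. Its value (2) strictly increases when $d$ drops to $0$, so Lemma 1 and (11) hold.

Suppose a category with $d>0$ is selected over a subset choice of size $r\le\theta$. Then
$$\frac{M-s}{\alpha+M-s+d}\ge\frac{M-r}{\alpha+M-r},$$
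which rearranges to $\alpha(r-s)\ge(M-r)d$. As $M-r\ge M\rho$, we get $r>s$ and (12) with $\lambda=\alpha/(M\rho)$. The argument for arbitrary runs now applies unchanged. ∎

## APPENDIX D

We prove Theorem 4. As is common in exponential lower bounds, the network is made to simulate a counter. At high vigilance, some *seed* inputs form a box. At low vigilance, a set of *counter* inputs encoding an integer $\nu$ enlarges this box in geometrically decreasing steps. The finished box is slightly smaller than the one for $\nu-1$, which is why each step is accepted. Between uses, the counter inputs are held in one further box, whose size is set by some *anchor* inputs.

The two assertions are proved together. We call them the *free case* and the *trial case*.

### Parameters

Let $t=1-\rho$, and let $\theta$, $S$, and $c$ refer to the level $\rho$. Note that $c$ does not depend on $M$. Put $\tau_{\max}=t$ in the free case and $\tau_{\max}=\min(t,2\kappa t)$ in the trial case. Then $c(\tau_{\max}-\kappa t)$ equals $\lambda(\rho)$ or $\lambda^*(\rho)$, respectively.

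By continuity, choose $\tau\in(\kappa t,\tau_{\max})$ and $b_1$ with $b<b_1<B(\lambda_0)$, where $\lambda_0=c(\tau-\kappa t)$. Let $\gamma\in(0,1)$ attain the maximum in (9) for $\lambda_0$. For a sufficiently large $n$, the integers $k=\lfloor\gamma n\rfloor$ and $V=\lceil b_1^n\rceil$ satisfy
$$1\le k<n,\qquad n\le V\le\binom nk,\qquad V<(1+\lambda_0)^k.$$
Put $q=V^{-1/k}$ and $\lambda_1=1/q-1$, so that $\lambda_1<\lambda_0$. Choose $\delta>0$, and then a positive integer $i_0$, such that
$$\delta V\le1-q,\qquad\lambda_2\equiv\lambda_1+\delta V^2<\lambda_0,\qquad q^{i_0}\le\delta.\tag{17}$$

Let $\sigma=\tau$ in the free case and $\sigma=2\kappa t-\tau$ in the trial case. In both cases $0<\sigma\le\tau<1$. Choose an integer $m\ge30$ with $2/m<\sigma$ and $\tau+3/m<1$.

None of these choices depends on $K$. For large $K$, and an integer constant $C$ fixed below, set
$$J=\Bigl\lfloor\frac{K-i_0-2m-1}n\Bigr\rfloor,\quad I=Jk+i_0,\quad\Delta=\delta V^{-J},\quad M=CK,\quad Z=\tau M.$$

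### Inputs

Inputs are described by weighted *features*. A feature of weight $w>0$ occupies $\lceil w\rceil$ coordinates of its own. Inputs that own the feature have the value $w/\lceil w\rceil$ there, and all others have $0$. Features of weight $0$ occupy no coordinate, and unused coordinates are $0$. The size of a hull is then the total weight of the features owned by some, but not all, of its generating inputs.

The counter inputs consist of $J$ blocks of $n$ inputs, and $i_0$ *tail* inputs numbered $Jk+1,\dots,I$. In block $j$, choose distinct $k$-element subsets $A_{j,0},\dots,A_{j,V-1}$ that cover the block. This is possible because $n\le V\le\binom nk$. There are three kinds of counter features.

1. For each nonempty subset $E$ of block $j$, a feature of weight $V^{1-j}(1-q)^{|E|}q^{n-|E|}$ is owned by the members of $E$.
2. For each block $j$ and each $0\le v<V$, a feature of weight $v\delta V^{-j}$ is owned by the members of the block outside $A_{j,v}$.
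3. Tail input $i$ alone owns a feature of weight $\lambda_1q^i=q^{i-1}-q^i$.

Their total weight $F$ is at most $2+\frac12+1<4$.

For $0\le\nu<V^J$, let $v_1,\dots,v_J$ be the base-$V$ digits of $\nu$, most significant first. Let $X_\nu$ be the list of $I$ inputs consisting of $A_{1,v_1},\dots,A_{J,v_J}$, followed by the tail in order. Let $d_i$ be the weight owned by the $i$th member of $X_\nu$ and by no earlier member. We claim that
$$\lambda_1q^i\le d_i\le\lambda_2q^i.\tag{18}$$
This is clear for the tail. For the $h$th member taken from block $j$, we have $i=(j-1)k+h$. By the binomial theorem, the first kind of feature contributes $V^{1-j}q^{h-1}(1-q)=\lambda_1q^i$. The second kind contributes at most $\delta V^{2-j}\le\delta V^2q^i$. This proves (18).

The set $A_{j,v}$ owns every feature of the second kind in its block except the one numbered $v$. Hence $X_\nu$ owns total weight $F_0-\nu\Delta>0$, where $F_0\le F$ does not depend on $\nu$. Define
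$$\theta'=Z-\Delta-F_0,\qquad\rho'=1-\theta'/M,\qquad g=\theta'/m.$$
Then $Z-5\le\theta'<Z$. Since $c(Z-S)=\lambda_0M$, for large $K$ we have
$$S<\theta'<Z<\theta,\qquad\lambda_2M<c(\theta'-S),\qquad5<g\le M/30.\tag{19}$$
The higher vigilance level is $\rho'$.

Introduce features $f_1,\dots,f_m$ of weight $g$, and $m$ seeds. Seed $i$ owns all of these features except $f_i$.

For large $K$ we have $2g\le\sigma M-F\le(m+2)g$. We can thus write $\sigma M-F=m'g+w$, with an integer $0\le m'\le m$ and $2g\le w<3g$. Introduce anchors $\mathbf z_0,\dots,\mathbf z_{m'}$. Anchor $\mathbf z_0$ owns only a new feature of weight $w$, and $\mathbf z_i$ owns only $f_i$ for $i\ge1$.

There are at most $K$ inputs. The number of coordinates needed is at most the total weight plus the number of features, and hence at most
$$(\tau+3/m)M+4+(m+1+i_0)+J(2^n+V).$$
This is at most $M$ if the constant $C$ is large enough.

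### Boxes

Let $P$ be the hull of the seeds, $R_\nu$ the hull of the seeds and $X_\nu$, and $Q$ the hull of all counter inputs and anchors. Then
$$|P|=\theta',\qquad|R_\nu|=Z-(\nu+1)\Delta\in(\theta',Z),\qquad|Q|=\sigma M.$$
The anchors other than $\mathbf z_0$ lie in $P$. For every seed $\mathbf p$,
$$|Q\oplus\mathbf p|\ge(m-1)g+w>Z,\qquad|P\oplus\mathbf z_0|=\theta'+w>Z.\tag{20}$$

Put $\varphi(r)=M^2-c(r-S)^2$. At level $\rho$, a subset choice of size $r$ has value $\varphi(r)$, and a category with postresonance size $s$ has value at most $\varphi(s)$. The function $\varphi$ is strictly decreasing for $r\ge S$. Since $|Q|$ equals $Z$ or $2S-Z$, we have $\varphi(|Q|)=\varphi(Z)$. All the boxes just defined pass the test at level $\rho$ for the inputs they contain.

**Lemma D.1:** Suppose $Q,R_0,\dots,R_\nu$ are present. At level $\rho$, an input outside $R_\nu$ does not select $R_\nu$, and an input outside $Q$ does not select $Q$.

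*Proof:* The inputs outside $Q$ are the seeds. By (20), they give $Q$ a value below $\varphi(Z)$, and so prefer $R_\nu$. Likewise, $\mathbf z_0$ prefers $Q$ to $R_\nu$.

Any other input $\mathbf a$ outside $R_\nu$ belongs to some block $j$ and not to $A_{j,v_j}$. Put $U=V^{J-j+1}$. By the first kind of feature and (17), its distance from $R_\nu$ is at least
$$(1-q)V^{-j}\ge\delta V^{1-j}=U\Delta.$$
The postresonance size thus satisfies $s\ge|R_\nu|+U\Delta$.

If $\nu+1<U$, then $s>Z$, and $\mathbf a$ prefers $Q$. Otherwise, the $j$th digit takes every value on the integers $\nu-U+1,\dots,\nu$. The sets $A_{j,v}$ cover the block, so $\mathbf a$ lies in $R_{\nu'}$ for one of these integers $\nu'$. Since $S<|R_{\nu'}|<s$, it prefers $R_{\nu'}$. ∎

**Lemma D.2:** Suppose the committed boxes are $Q,R_0,\dots,R_{\nu-1}$, and $P$. Hold a trial at level $\rho$ that begins with the list $X_\nu$. Then $P$ grows into $R_\nu$, and nothing else changes.

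*Proof:* Suppose the first $i-1$ members of $X_\nu$ have enlarged $P$, and consider the $i$th. Its distance from the growing box is $d_i\le4\le M/10$. The postresonance size satisfies $\theta'<s\le|R_\nu|<\theta$. The growing box thus passes the test, and by Lemma 2 no category is committed. By Lemma D.1, its only competitors are subset choices.

Put $r=Z-\nu\Delta$. Every subset choice has value at most $\varphi(r)$. By (17), $q^I\le\Delta$, so (18) gives
$$r-s=\Delta+\sum_{h=i+1}^Id_h\ge\Delta+q^i-q^I\ge q^i.$$
Hence $d_i\le\lambda_2(r-s)$. By (19),
$$d_i(2M-d_i)\le2M\lambda_2(r-s)<2c(\theta'-S)(r-s)\le c(r-s)(r+s-2S).$$
This says that the growing box has value greater than $\varphi(r)$. It is therefore selected, and by induction it becomes $R_\nu$.

Each remaining input has a subset choice that passes the test. By Lemmas 2 and D.1, it causes no update. ∎

### The run

First present the counter inputs and then the anchors, at level $\rho$ in the free case and at level $\rho'$ in the trial case. Each enlargement has $d\le\max(4,3g)\le M/10$. The size limit is respected, since $|Q|=Z<\theta$ in the free case and $|Q|<S<\theta'$ in the trial case. By Lemma 2, these inputs form the single box $Q$.

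Then, for $\nu=0,1,\dots,V^J-1$, perform two steps.

1. Present the seeds at level $\rho'$. The boxes $R_0,\dots,R_{\nu-1}$ are too large, and $Q$ fails by (20). The first seed commits a category. The others enlarge it to $P$, by Lemma 2, in steps of at most $2g$.
2. Hold the trial of Lemma D.2.

In the trial case, step 1 for $\nu=0$ completes the first trial. For $\nu\ge1$, complete step 1 to a trial by presenting all other inputs at level $\rho'$ after the seeds. These presentations change nothing. Indeed, $Q$ is a subset choice that passes the test, the finished boxes fail, and $P$ has no room to grow. The trials thus alternate between $\rho'$ and $\rho$, and all $2V^J$ of them are active.

In both cases more than $V^J$ categories are committed. Since $nJ=K-O(1)$, we have $V^J\ge b_1^{nJ}\ge b^K$ for large $K$. ∎

## APPENDIX E

We prove Lemma 5. Let $n=K-2$, $k=\lfloor n/2\rfloor$, $V=\binom nk$, and $M=10V$. Put $\theta_1=V-1$, and choose $\theta_2\in(\theta_1,V]$ with $\kappa\theta_2<\theta_1$. Since $\theta_2\le M/10$, Lemma 2 applies to every committed category that passes the test.

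The inputs are the origin, an input $\mathbf z$, and $n$ others. For each $k$-element subset $A$ of these $n$ inputs, introduce two features in the sense of Appendix D. The first has weight $h_A\in(0,\theta_2-\theta_1)$, and is owned by $\mathbf z$ and by the $n-k$ inputs outside $A$. The second has weight $1-h_A$, and is owned by those $n-k$ inputs only.

Whatever the numbers $h_A$, the hull of $A$ and the origin has size $\theta_1$. Adding $\mathbf z$ raises its size to $\theta_1+h_A$.

Take the sets $A$ in any order. Present the origin and $A$ at size limit $\theta_1$. All earlier boxes are too large, so a new box of size $\theta_1$ is formed. Then present $\mathbf z$ at size limit $\theta_2$, and let $S$, $c$, and $\varphi$ refer to this limit.

Each earlier box is a subset choice for $\mathbf z$. Its value is $\varphi(\theta_1+h_{A'})$, which is less than $\varphi(\theta_1)$ because $S<\theta_1$. The new box passes the test, with value
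$$(M-h_A)^2-c(\theta_1+h_A-S)^2.$$
This tends to $\varphi(\theta_1)$ as $h_A\to0$. If the numbers $h_A$ are chosen successively small enough, $\mathbf z$ therefore enlarges every new box beyond $\theta_1$. The run commits $V$ categories. ∎

## REFERENCES

[1] G. A. Carpenter, S. Grossberg, and D. B. Rosen, "Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system," *Neural Networks*, vol. 4, no. 6, pp. 759–771, 1991.

[2] P. Lavoie, J.-F. Crespo, and Y. Savaria, "Generalization, discrimination, and multiple categorization using adaptive resonance theory," *IEEE Trans. Neural Networks*, vol. 10, no. 4, pp. 757–767, 1999.

[3] J. Huang, M. Georgiopoulos, and G. L. Heileman, "Fuzzy ART properties," *Neural Networks*, vol. 8, no. 2, pp. 203–213, 1995.

[4] M. Georgiopoulos, I. Dagher, G. L. Heileman, and G. Bebis, "Properties of learning of a Fuzzy ART Variant," *Neural Networks*, vol. 12, no. 6, pp. 837–850, 1999.

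[5] M. Georgiopoulos, G. L. Heileman, and J. Huang, "Properties of learning related to pattern diversity in ART1," *Neural Networks*, vol. 4, no. 6, pp. 751–757, 1991.

[6] L. E. Brito da Silva, I. Elnabarawy, and D. C. Wunsch II, "A survey of adaptive resonance theory neural network models for engineering applications," arXiv:1905.11437, 2019.

[7] T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, vol. 1, D.-Z. Du and P. M. Pardalos, Eds. Boston, MA: Kluwer, 1998, pp. 429–478.
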